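\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\numberwithin{corollary}{section}
\numberwithin{definition}{section}
\numberwithin{remark}{section}

\newcommand\bA{\boldsymbol{A}}
\newcommand\bC{\boldsymbol{C}}
\newcommand\bF{\boldsymbol{F}}
\newcommand\bH{\boldsymbol{H}}
\newcommand\bI{\boldsymbol{I}}
\newcommand\bL{\boldsymbol{L}}
\newcommand\bM{\boldsymbol{M}}
\newcommand\bN{\boldsymbol{N}}
\newcommand\bQ{\boldsymbol{Q}}
\newcommand\bT{\boldsymbol{T}}
\newcommand\bU{\boldsymbol{U}}
\newcommand\ba{\boldsymbol{a}}
\newcommand\bb{\boldsymbol{b}}
\newcommand\bd{\boldsymbol{d}}
\newcommand\be{\boldsymbol{e}}
\newcommand\bp{\boldsymbol{p}}
\newcommand\bu{\boldsymbol{u}}
\newcommand\bv{\boldsymbol{v}}
\newcommand\bx{\boldsymbol{x}}
\newcommand\by{\boldsymbol{y}}
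\newcommand\bz{\boldsymbol{z}}
\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\beps{\boldsymbol{\epsilon}}
\newcommand\xt{\boldsymbol{x}_{\mathrm{true}}}
\newcommand\xm{\boldsymbol{x}_{\mathrm{MAP}}}
\newcommand\Ex{\mathbb{E}}
\newcommand\diag{\mathrm{diag}}
\newcommand\sgn{\mathrm{sgn}}
\newcommand\cond{\mathrm{cond}}

\begin{document}

\title{Attainable error curves of subspace projection regularization for Bayesian linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Attainable error curves of subspace projection regularization}
\institute{}
\maketitle

\begin{abstract}
Subspace projection regularization based on the generalized Golub--Kahan bidiagonalization is the LSQR method in the inner products defined by the noise covariance $\bM$ and the prior covariance $\bN$. Its stopping rules are motivated by semi-convergence: the error falls, reaches a minimum and then rises. We determine how much of this picture can be proved, in exact arithmetic and with the dimension and the spectrum unrestricted. In the $\bN^{-1}$-norm, which for plain LSQR is the 2-norm, positive numbers $E_0,\dots,E_K$ are the squared errors of some problem if and only if $\sum_k|E_k-E_{k-1}|<E_0+E_K$. The same condition characterizes mean squared errors under Gaussian white noise. In the 2-norm with $\cond(\bN)\le\kappa$, the best factor in front of $E_0+E_K$ is $\frac{2}{\pi}(\kappa-1)\ln K+O(\kappa)$, and the sharp factor by which a squared error can exceed both an earlier and a later one is $\kappa+1$. Under either the discrete Picard condition or a correct Gaussian prior, the mean squared error can follow any finite pattern of falls and rises that begins with a fall. If $\cond(\bN)$ is unrestricted, then the entire 2-norm Bayes risk curve of a run of two or more steps can be prescribed, together with the risk of the maximum a posteriori estimator, subject only to the latter being positive and strictly smallest.
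\keywords{Bayesian inverse problem \and subspace projection regularization \and LSQR \and semi-convergence \and prescribed convergence curve}
\subclass{65F22 \and 65F10 \and 65J22 \and 62F15}
\end{abstract}

\section{Introduction}
Large linear inverse problems are often regularized by stopping a Krylov subspace method before it converges. We study the model
\begin{equation}\label{model}
\bb=\bA\xt+\beps,\qquad \bA\in\mathbb{R}^{m\times n},
\end{equation}
together with two symmetric positive definite matrices $\bM$ and $\bN$. In the Bayesian formulation \cite{Kaipio}, $\beps\sim\mathcal{N}(\mathbf{0},\bM)$ and $\xt\sim\mathcal{N}(\mathbf{0},\bN)$ are independent, the regularization parameter being absorbed into $\bN$. With $\|\by\|_{\bC}^2=\by^\top\bC\by$, the maximum a posteriori (MAP) estimator $\xm$ minimizes the Tikhonov functional $\|\bA\bx-\bb\|_{\bM^{-1}}^2+\|\bx\|_{\bN^{-1}}^2$. It is also the posterior mean.

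Li \cite{Li} proposed a subspace projection regularization (SPR) algorithm, genGKB\_SPR, which needs neither the regularization parameter nor a factorization of $\bN$. It is built on the generalized Golub--Kahan bidiagonalization \cite{Arioli,Chung}. Its iterates are $\bx_0=\mathbf{0}$ and
\begin{equation}\label{spr}
\bx_k=\mathop{\mathrm{argmin}}_{\bx\in\mathcal{K}_k(\bA^*\bA,\bA^*\bb)}\|\bA\bx-\bb\|_{\bM^{-1}},\qquad \bA^*=\bN\bA^\top\bM^{-1},
\end{equation}
where $\mathcal{K}_k$ denotes the $k$-th Krylov subspace. These are also the iterates of priorconditioned CGLS \cite{Calvetti}, and for $\bM=\bI$, $\bN=\bI$ they are those of LSQR \cite{Paige}. Exact arithmetic is assumed throughout.

The stopping rules of \cite{Li} estimate the \emph{semi-convergence point}, at which the error is expected to turn from falling to rising. Section 4 of that paper explains this behavior by a filter expansion of $\bx_k$, the discrete Picard condition, and the supposition that the Ritz values approximate the leading eigenvalues in their natural order. It also supports the expectation that a well chosen iterate is about as accurate as the best Tikhonov solution. The analysis takes place in the $\bN^{-1}$-inner product, whereas the experiments report errors in the 2-norm. We ask how far these conclusions can be turned into general theorems: which error curves can \eqref{spr} produce in each of the two norms?

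For the distance to the limit of the iteration, much is known. Hestenes and Stiefel \cite{HS} showed that the steps of the conjugate gradient (CG) method form acute angles with each other, and that this distance decreases. Greenbaum, Pt\'ak and Strako\v{s} \cite{GPS} characterized the residual curves of GMRES, and Meurant \cite{Meurant} constructed CG runs with prescribed residual and energy norms. In an inverse problem, however, the target $\xt$ is not the limit. Here the known results include convergence rates and monotone decrease up to a discrepancy-type index \cite{Hanke95,Hanke97}, and comparisons with the truncated singular value decomposition \cite{Hansen,HuangJia}. Hucker and Rei{\ss} \cite{HR} bound the prediction error from above by an increasing term plus a decreasing term, and Hucker, Rei{\ss} and Stark \cite{HRS} compare the prediction risks of interpolated CG and ridge regression. Risk curves with several descents are known for gradient descent \cite{Heckel}, and for minimum norm regression as features are added \cite{Chen}. To our knowledge, the set of error curves has not been characterized, even for LSQR.

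We obtain the following results.
\begin{itemize}
\item[$\bullet$] A positive sequence is a curve of squared errors in the $\bN^{-1}$-norm exactly when its total variation is less than the sum of its two end values (Theorem \ref{thm:char}). The answer is the same for mean squared errors under Gaussian white noise, and for a family of norms defined by completely monotone functions.
\item[$\bullet$] For the 2-norm and $\cond(\bN)\le\kappa$, we find the sharp height $\kappa+1$ of a peak, and the sharp leading term $\frac2\pi(\kappa-1)\ln K$ of the relative total variation over $K$ steps (Theorem \ref{thm:kappa}). If $\bN$ and $\bA^\top\bM^{-1}\bA$ are positive definite, commute and have similarly ordered eigenvalues, then the upper bounds hold with $\kappa=4$, whatever $\cond(\bN)$ is (Corollary \ref{cor:ordered}).
\item[$\bullet$] Even for LSQR with white noise, distinct singular values, and either the discrete Picard condition or a correct prior, the mean squared error can follow any finite pattern of falls and rises that begins with a fall (Theorem \ref{thm:signs}).
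\item[$\bullet$] With a correct prior and unrestricted $\bN$, every positive sequence $E_0,\dots,E_K$ with $K\ge2$ is the 2-norm Bayes risk curve of a complete run. The risk of $\xm$ can at the same time be any positive number below $\min_kE_k$ (Theorem \ref{thm:any}).
\end{itemize}
Our constructions choose the dimension and the spectrum freely. They contradict no theorem of \cite{Li}, but they limit what can be proved without further spectral assumptions.

Section \ref{sec2} expresses the iterates through the generalized singular value decomposition (GSVD). Section \ref{sec3} treats the $\bN^{-1}$-norm and its relatives, and Section \ref{sec4} treats the 2-norm. Section \ref{sec5} adds assumptions on $\xt$, and Section \ref{sec6} concludes.

\section{Expressing the iterates by GSVD}\label{sec2}
Let $\bz_1,\dots,\bz_n$ be $\bN^{-1}$-orthonormal vectors with $\bA^*\bA\bz_i=\gamma_i^2\bz_i$. The generalized singular values $\gamma_i$ are positive for $i\le r$ and zero for $i>r$; no other ordering is imposed. For $i\le r$ put
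\[
\hat b_i=\gamma_i^{-1}\langle\bA\bz_i,\bb\rangle_{\bM^{-1}},\qquad t_i=\gamma_i^2,\qquad \omega_i=\hat b_i^2 .
\]
We call the $t_i$ \emph{nodes} and the $\omega_i$ \emph{masses}. Let $d$ be the number of distinct nodes with positive mass. The Krylov subspaces stop growing at dimension $d$, so the iteration terminates at step $d$, and $\bx_k=\bx_d$ for $k>d$. Since $\bA^*\bb=\sum_{i\le r}\gamma_i\hat b_i\bz_i$, we have, as in \cite[Theorem 4.3]{Li},
\begin{equation}\label{filter}
\bx_k=\sum_{i=1}^r\bigl(1-R_k(t_i)\bigr)\frac{\hat b_i}{\gamma_i}\bz_i,\qquad 0\le k\le d.
\end{equation}
Here $R_k$ minimizes $\sum_i\omega_iR(t_i)^2$ among the polynomials of degree at most $k$ with $R(0)=1$. Equal nodes may be merged by adding their masses. Replacing $R_k(t)$ by $1/(1+t)$ in \eqref{filter} gives $\xm$.

The next formula is classical; see \cite{Blazere} for its use in partial least squares.

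\begin{lemma}\label{lem:heine}
For $S\subseteq\{1,\dots,r\}$ let
\[
\Pi_S(t)=\prod_{i\in S}\Bigl(1-\frac{t}{t_i}\Bigr),\qquad
\pi_S=\prod_{i\in S}\omega_it_i^2\prod_{i,j\in S,\ i<j}(t_i-t_j)^2 .
\]
For $0\le k\le d$ we have $Z_k:=\sum_{|S|=k}\pi_S>0$ and $R_k=Z_k^{-1}\sum_{|S|=k}\pi_S\Pi_S$.
\end{lemma}
\begin{proof}
The coefficients of $1-R_k$ solve a least squares problem with the $r\times k$ matrix $(\omega_i^{1/2}t_i^{\,l})_{i\le r,\,1\le l\le k}$, which has rank $k$. Apply Cramer's rule to the normal equations and expand both determinants by the Cauchy--Binet formula. The solution becomes the average of the solutions of the nonsingular square subsystems, weighted by their squared determinants. The subsystem with rows $S$ has squared determinant $\pi_S$ and residual polynomial $\Pi_S$. \qed
\end{proof}

We write $\Pi_k$ for $\Pi_{\{1,\dots,k\}}$, so that $\Pi_0=1$. By Lemma \ref{lem:heine}, the polynomial $R_k$ is unchanged by a common scaling of the masses, is continuous in the nodes and masses wherever $Z_k>0$, and satisfies
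\begin{equation}\label{bounded}
|R_k(t_i)|\le\bigl(\max_jt_j/\min_jt_j\bigr)^k
\end{equation}
for all masses. This bound will allow us to pass to limits under expectations.

For widely separated nodes, the iterates approach the truncated GSVD solutions.

\begin{lemma}\label{lem:sep}
Let the nodes be $t_i=\delta^i$ for $1\le i\le K$, where $0<\delta\le1/2$. Suppose that the masses are positive and that $\omega_j\le C\omega_i$ for $j\ge i$. Then
\[
R_k(t_i)=O(\delta)\quad(i\le k),\qquad R_k(t_i)=1+O(\delta)\quad(i>k),
\]
with constants depending only on $C$ and $K$.
\end{lemma}
\begin{proof}
The polynomial $\Pi_k$ has the stated values. For $S=\{s_1<\dots<s_k\}$ different from $\{1,\dots,k\}$, put $e(S)=\sum_l(k-l+1)(s_l-l)\ge1$. Up to constant factors, $\pi_S$ equals $\prod_l\omega_{s_l}t_{s_l}^{2(k-l+1)}$, so $\pi_S/Z_k=O(\delta^{2e(S)})$. It therefore suffices to show that $|\Pi_S(t_i)|\le\delta^{-e(S)}$.

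This is clear if $i\in S$ or $i>s_k$. Otherwise let $l_0$ be the first index with $s_{l_0}>i$. Then $l_0\le i$, and $s_l-l\ge1$ for $l\ge l_0$. The factors of $\Pi_S(t_i)$ have modulus at most $1$ for $l<l_0$, and at most $\delta^{-(s_l-i)}$ for $l\ge l_0$. Finally,
\[
\sum_{l=l_0}^k(s_l-i)\le\sum_{l=l_0}^k\bigl[(s_l-l)+(l-l_0)\bigr]=\sum_{l=l_0}^k\bigl[(s_l-l)+(k-l)\bigr]\le e(S),
\]
which proves the lemma. \qed
\end{proof}

\section{Error curves in the $\bN^{-1}$-norm and related norms}\label{sec3}

\subsection{Admissible norms}
\begin{definition}
A function $w:[0,\infty)\to(0,\infty)$ is \emph{admissible} if
\[
\frac{w(t)}{t}=\int_{[0,\infty)}e^{-st}\,\mathrm{d}\mu(s),\qquad t>0,
\]
for a positive measure $\mu$ with $\mu((0,\infty))>0$. It defines the inner product
\[
\langle\bx,\by\rangle_w=\sum_{i=1}^nw(\gamma_i^2)\langle\bx,\bz_i\rangle_{\bN^{-1}}\langle\by,\bz_i\rangle_{\bN^{-1}}
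\]
and the corresponding norm $\|\cdot\|_w$.
\end{definition}

In other words, $w(t)/t$ is completely monotone and not constant; the value $w(0)>0$ is free. The choice $w\equiv1$ gives the $\bN^{-1}$-norm. The powers $w(t)=t^s$, $t>0$, are admissible for $s<1$. They can give the 2-norm itself. Indeed, if $\bN=\bL^{-a}$ and $\bA^\top\bM^{-1}\bA=\bL^{-c}$ for a positive definite $\bL$ and $a,c>0$, then $\|\cdot\|_2=\|\cdot\|_w$ with $s=a/(a+c)$. This is the case of a Whittle--Mat\'ern prior and a forward map that smooths in the same scale.

Write $\bp_k=\bx_k-\bx_{k-1}$ for the steps. For $w\equiv1$ the following lemma is due to Hestenes and Stiefel \cite{HS}. The extension uses the sign pattern of the exponential of a tridiagonal matrix, as do the monotonicity results of \cite{Druskin,Frommer} for matrix functions.

\begin{lemma}\label{lem:acute}
If $w$ is admissible, then $\langle\bp_j,\bp_k\rangle_w>0$ for $1\le j,k\le d$.
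\end{lemma}
\begin{proof}
Consider the $d$-dimensional space of functions on the nodes of positive mass, with $(P,Q)=\sum_i\omega_iP(t_i)Q(t_i)$. The polynomial $1-R_k$ is the orthogonal projection of $1$ onto $\mathcal{V}_k=\mathrm{span}\{t,\dots,t^k\}$. Hence
\begin{equation}\label{orth}
P_k:=R_{k-1}-R_k\in\mathcal{V}_k,\qquad P_k\perp\mathcal{V}_{k-1}.
\end{equation}
By Lemma \ref{lem:heine}, $P_k$ has degree $k$ and its leading coefficient has sign $(-1)^{k-1}$. Thus $P_1,\dots,P_d$ is an orthogonal basis. For $k<d$, the polynomial $tP_k$ is a negative multiple of $P_{k+1}$ plus an element of $\mathcal{V}_k$. In the normalized basis, multiplication by $t$ is therefore a positive definite tridiagonal matrix $\bT$ with negative subdiagonal entries.

For large $c$, the matrix $c\bI-\bT$ is nonnegative and irreducible. Hence all entries of $e^{-s\bT}=e^{-sc}e^{s(c\bI-\bT)}$ are positive for $s>0$. By \eqref{filter},
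\begin{align*}
\langle\bp_j,\bp_k\rangle_w&=\sum_i\omega_i\frac{w(t_i)}{t_i}P_j(t_i)P_k(t_i)\\
&=(P_j,P_j)^{1/2}(P_k,P_k)^{1/2}\int(e^{-s\bT})_{jk}\,\mathrm{d}\mu(s)>0,
\end{align*}
as claimed. \qed
\end{proof}

The next identity is a vector form of the quadratic case of Szeg\H{o}'s inequality for alternating sums \cite{Szego}.

\begin{lemma}\label{lem:identity}
Let $E_k=\|\bx_k-\xt\|^2$ in any norm induced by an inner product. For every $S\subseteq\{1,\dots,K\}$,
\begin{equation}\label{identity}
E_0-\sum_{k\in S}(E_{k-1}-E_k)=\Bigl\|\xt-\sum_{k\in S}\bp_k\Bigr\|^2+2\sum_{\substack{j<k\\ j\notin S,\ k\in S}}\langle\bp_j,\bp_k\rangle .
\end{equation}
\end{lemma}
\begin{proof}
We have $E_k-E_{k-1}=\|\bp_k\|^2+2\sum_{j<k}\langle\bp_j,\bp_k\rangle-2\langle\bp_k,\xt\rangle$. Sum over $k\in S$, add $E_0=\|\xt\|^2$, and complete the square. \qed
\end{proof}

We apply this mainly to the set of falls, $S=\{k:E_k<E_{k-1}\}$, for which
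\begin{equation}\label{tv}
\sum_{k=1}^K|E_k-E_{k-1}|=E_K-E_0+2\sum_{k\in S}(E_{k-1}-E_k).
\end{equation}

\subsection{Characterization of the curves}
\begin{theorem}\label{thm:char}
Let $w$ be admissible, and let $E_0,\dots,E_K$ be positive numbers. The following are equivalent, the equalities being required for $0\le k\le K$.
\begin{enumerate}
\item[\rm(a)] $\sum_{k=1}^K|E_k-E_{k-1}|<E_0+E_K$.
\item[\rm(b)] For $\bM=\bN=\bI$ and some $\bA$, $\xt$, $\beps$, we have $\|\bx_k-\xt\|_w^2=E_k$.
\item[\rm(c)] For $\bM=\bN=\bI$, some $\bA$, some fixed $\xt$, and $\beps\sim\mathcal{N}(\mathbf{0},\sigma^2\bI)$ with some $\sigma>0$, we have $\Ex\|\bx_k-\xt\|_w^2=E_k$.
\item[\rm(d)] For some $\bA$, $\bM$, $\bN$ and some joint distribution of $(\xt,\beps)$, possibly a point mass, we have $\Ex\|\bx_k-\xt\|_w^2=E_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both (b) and (c) are special cases of (d).

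\emph{(d) implies (a).} Let $S=\{k:E_k<E_{k-1}\}$. By \eqref{tv} we must show that $E_0-\sum_{k\in S}(E_{k-1}-E_k)>0$. If $S=\{1,\dots,j\}$ for some $j\ge0$, this number is $E_j>0$. Otherwise there is $j\ge1$ with $j\notin S$ and $j+1\in S$. Since $E_{j+1}\ne E_j$, we have $d\ge j+1$ with positive probability. By Lemma \ref{lem:acute}, all terms on the right of \eqref{identity} are nonnegative, and $\langle\bp_j,\bp_{j+1}\rangle_w>0$ on that event. Taking expectations gives the claim.

\emph{(a) implies (b).} By (a) and \eqref{tv}, the falls of the sequence add up to less than $E_0$. We can therefore choose $a_k^*>\max\{E_{k-1}-E_k,0\}$ for $1\le k\le K$ such that $a_0^*:=E_0-\sum_{k\ge1}a_k^*>0$. Put $v_k=a_k^*+E_k-E_{k-1}>0$. The map
\[
\Phi(\ba)_k=a_0+\sum_{i=k+1}^Ka_i+\sum_{i=1}^kv_i,\qquad 0\le k\le K,
\]
is an affine bijection of $\mathbb{R}^{K+1}$, and $\Phi(\ba^*)=(E_0,\dots,E_K)$.

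Let $\mathcal{B}$ be a closed ball centered at $\ba^*$ inside the open positive orthant. There is $\eta>0$ such that every continuous $\Psi:\mathcal{B}\to\mathbb{R}^{K+1}$ within uniform distance $\eta$ of $\Phi$ takes the value $\Phi(\ba^*)$. Indeed, for small $\eta$ the map $\ba\mapsto\ba^*+\ba-\Phi^{-1}(\Psi(\ba))$ sends $\mathcal{B}$ into itself, and Brouwer's theorem gives a fixed point.

Write $f(t)=w(t)/t$. Set $t_i=\delta^i$ and
\[
\bA=\diag\bigl(0,\sqrt{t_1}\,\bI_{m_1},\dots,\sqrt{t_K}\,\bI_{m_K}\bigr).
\]
For $\ba\in\mathcal{B}$, let $\xt$ have leading entry $(a_0/w(0))^{1/2}$ and $i$-th block $(a_i/w(t_i))^{1/2}\be_1$. Write the $i$-th block of $\beps$ as $f(t_i)^{-1/2}\by_i$. The merged masses and the errors are then
\begin{equation}\label{blocks}
\begin{aligned}
\omega_i&=\|\sqrt{a_i}\,\be_1+\by_i\|_2^2/f(t_i),\\
\|\bx_k-\xt\|_w^2&=a_0+\sum_{i=1}^K\bigl\|(1-R_k(t_i))\by_i-R_k(t_i)\sqrt{a_i}\,\be_1\bigr\|_2^2 .
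\end{aligned}
\end{equation}
Take $m_i=2$ and $\by_i=\sqrt{v_i}\,\be_2$. The error curve becomes the continuous function
\[
\Psi_\delta(\ba)_k=a_0+\sum_{i=1}^K\bigl[R_k(t_i)^2a_i+(1-R_k(t_i))^2v_i\bigr],\qquad \omega_i=\frac{a_i+v_i}{f(t_i)}.
\]
Since $f$ is decreasing, Lemma \ref{lem:sep} applies with $C$ independent of $\delta$ and of $\ba\in\mathcal{B}$. Thus $\Psi_\delta\to\Phi$ uniformly as $\delta\to0$. Fix $\delta$ such that the distance is below $\eta/2$. This proves (b).

\emph{(a) implies (c).} Keep this $\delta$, let $\beps\sim\mathcal{N}(\mathbf{0},\sigma^2\bI)$, and take $m_i=\lceil v_i/(\sigma^2f(t_i))\rceil$. As $\sigma\to0$, we have $\|\by_i\|_2^2\to v_i$ and $\be_1^\top\by_i\to0$ in $L^1$. The masses in \eqref{blocks}, and hence the numbers $R_k(t_i)$, converge in probability to those defining $\Psi_\delta$, uniformly on $\mathcal{B}$. By \eqref{bounded}, the expected errors are continuous in $\ba$ and converge uniformly to $\Psi_\delta$. For small $\sigma$ they lie within $\eta$ of $\Phi$, which proves (c). \qed
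\end{proof}

\begin{remark}
Condition (a) says that the squared error is \emph{exactly} the sum of a positive decreasing sequence and a positive increasing sequence. This is all that remains of semi-convergence in general. Taking $S=\{1,\dots,i\}\cup\{j+1,\dots,k\}$ in \eqref{identity} gives $E_j\le E_i+E_k$ for $i<j<k$, but (a) is stronger. For example, the curve $(10,4,7,4,7)$ occurs, whereas $(10,4,7,4,7,4)$ does not, although it satisfies all these three-point inequalities.
\end{remark}

\section{Error curves in the 2-norm}\label{sec4}
In this section $E_k=\|\bx_k-\xt\|_2^2$, and $\xt$ and $\beps$ are arbitrary fixed vectors. We measure the mismatch between the 2-norm and the geometry of the method by a number $\kappa\ge1$ such that, for some admissible $w$,
\begin{equation}\label{kappa}
\|\bx\|_w^2\le\|\bx\|_2^2\le\kappa\|\bx\|_w^2\qquad\text{for all }\bx\in\mathbb{R}^n .
\end{equation}
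The constant function $w=\lambda_{\min}(\bN)$ shows that $\kappa=\cond(\bN)$ is always allowed.

\subsection{Sharp bounds}
The sum in \eqref{identity} runs over a triangle. Triangular truncation of matrices is known to have norm of logarithmic order \cite{KP}, and we use the skew-circulant approach to it of Mathias \cite{Mathias}. Let $\theta_l=(2l-1)\pi/K$. For integers $|j|<K$,
\begin{equation}\label{sign}
\sgn(j)=\frac1K\sum_{l=1}^K\cot(\theta_l/2)\sin(j\theta_l).
\end{equation}
To check this for $j\ge1$, use $\cot(\theta/2)\sin j\theta=1+2\sum_{q=1}^{j-1}\cos q\theta+\cos j\theta$ and $\sum_l\cos q\theta_l=0$ for $0<q<K$. Since $\cot x=1/x+O(1)$ on $(0,\pi/2]$, we also have
\begin{equation}\label{gamma}
\Gamma_K:=\frac1K\sum_{l=1}^K|\cot(\theta_l/2)|=\frac2\pi\ln K+O(1).
\end{equation}

\begin{theorem}\label{thm:kappa}
Let $K\ge2$. If \eqref{kappa} holds, then
\begin{align}
E_j&\le(\kappa+1)\max\{E_i,E_k\}\qquad(i<j<k),\label{peak}\\
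\sum_{k=1}^K|E_k-E_{k-1}|&\le\bigl(\kappa+(\kappa-1)\Gamma_K\bigr)(E_0+E_K).\label{var}
\end{align}
Already for problems with $\bM=\bI$ and $\cond(\bN)\le\kappa$, the factor in \eqref{peak} cannot be reduced, and the factor in \eqref{var} cannot be reduced below $(\kappa-1)(\Gamma_{\lfloor K/2\rfloor}-1)$. The best factor in \eqref{var} is therefore
\[
\frac2\pi(\kappa-1)\ln K+O(\kappa),
\]
with an absolute implied constant.
\end{theorem}
\begin{proof}
\emph{The bound \eqref{peak}.} We may assume that $h^2:=E_j-\max\{E_i,E_k\}>0$, with $h>0$. Write $\bx_j-\bx_i=a\bu$ and $\bx_k-\bx_j=c\bv$, where $a,c>0$ and $\|\bu\|_2=\|\bv\|_2=1$. Lemma \ref{lem:acute} gives $\langle\bu,\bv\rangle_w\ge0$. As in Wielandt's inequality,
\[
\|\bu-\bv\|_2^2\le\kappa\|\bu-\bv\|_w^2\le\kappa\|\bu+\bv\|_w^2\le\kappa\|\bu+\bv\|_2^2=\kappa\bigl(4-\|\bu-\bv\|_2^2\bigr),
\]
so $\|\bu-\bv\|_2^2\le4\kappa/(\kappa+1)$. With $\bd=\bx_j-\xt$ we have $2a\,\bd^\top\bu=E_j-E_i+a^2\ge2ah$, and in the same way $-\bd^\top\bv\ge h$. Hence $4h^2\le E_j\|\bu-\bv\|_2^2\le4\kappa E_j/(\kappa+1)$, which is \eqref{peak}.

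\emph{The bound \eqref{var}.} By \eqref{kappa},
\[
\bx^\top\by=\frac{\kappa+1}{2}\langle\bx,\by\rangle_w+\frac{\kappa-1}{2}\langle\bU\bx,\by\rangle_w
\]
for an operator $\bU$ of $w$-norm at most one. Let $S$ be the set of falls. Apply \eqref{identity} in the 2-norm and discard the terms that are nonnegative, using Lemma \ref{lem:acute}. This gives
\begin{equation}\label{falls}
\sum_{k\in S}(E_{k-1}-E_k)\le E_0+(\kappa-1)|Y|,\qquad Y=\sum_{\substack{j<k\\ j\notin S,\ k\in S}}\langle\bU\bp_j,\bp_k\rangle_w .
\end{equation}
With all indices in $\{1,\dots,K\}$, put $\bu(\theta)=\sum_{j\notin S}e^{\mathrm{i}j\theta}\bp_j$ and $\bv(\theta)=\sum_{k\in S}e^{\mathrm{i}k\theta}\bp_k$. The steps have nonnegative $w$-inner products. Hence the $w$-norms of these vectors are largest at $\theta=0$, and $\|\bu(0)\|_w^2+\|\bv(0)\|_w^2\le\|\bx_K\|_w^2$. The sum $G(\theta)=\sum_{j\notin S,\,k\in S}e^{\mathrm{i}(k-j)\theta}\langle\bU\bp_j,\bp_k\rangle_w$ therefore satisfies
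\[
|G(\theta)|\le\|\bu(0)\|_w\|\bv(0)\|_w\le\tfrac12\|\bx_K\|_w^2\le\tfrac12\|\bx_K\|_2^2\le E_0+E_K .
\]
For $j\ne k$, the indicator of $j<k$ is $(1+\sgn(k-j))/2$. Thus \eqref{sign} yields
\[
Y=\frac12G(0)+\frac1{2K}\sum_{l=1}^K\cot(\theta_l/2)\,\mathrm{Im}\,G(\theta_l),
\]
and $2|Y|\le(1+\Gamma_K)(E_0+E_K)$. Together with \eqref{falls} and \eqref{tv}, this proves \eqref{var}.

\emph{Sharpness.} Fix $c_1,\dots,c_K>0$, a vector $\bxi\in\mathbb{R}^K$ and a matrix $\bI\preceq\bN\preceq\kappa\bI$. Take
\[
\bM=\bI,\quad \bA=\diag(\delta^{i/2})\bN^{-1/2},\quad \bb=(c_i\delta^{i/2})_{i=1}^K,\quad \xt=\bN^{1/2}\bxi ,
\]
and let $\beps$ be determined by \eqref{model}. Then $\bz_i=\bN^{1/2}\be_i$, $t_i=\delta^i$ and $\omega_i=c_i^2\delta^i$. By \eqref{filter} and Lemma \ref{lem:sep}, as $\delta\to0$,
\begin{equation}\label{limit}
E_k\longrightarrow \bar E_k:=\Bigl\|\sum_{i\le k}c_i\be_i-\bxi\Bigr\|_{\bN}^2 .
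\end{equation}

For \eqref{peak} let $K=2$ and $c_1=c_2=\sqrt2$. Use orthonormal coordinates in which the two steps $c_i\be_i$ are $(1,1)$ and $(1,-1)$. In these coordinates take $\bN=\diag(1,\kappa)$ and $\bxi=(1,-1/\kappa)$. Then $\bar E_0=\bar E_2=1+1/\kappa$ and $\bar E_1=(\kappa+1)(1+1/\kappa)$.

For \eqref{var}, first let $K=2q$. Take $c_i=1$ and $\bxi=\frac12\mathbf{1}$, where $\mathbf{1}$ is the vector of ones. Then $\bar E_k-\bar E_{k-1}=\sum_j\sgn(k-j)N_{jk}$, so
\[
\sum_{k=1}^K(-1)^k(\bar E_k-\bar E_{k-1})=\mathrm{tr}(\bN\bC),\qquad C_{jk}=\frac{(-1)^k-(-1)^j}{2}\sgn(k-j).
\]
If the odd indices are listed first, $\bC$ has zero diagonal blocks and off-diagonal blocks $\bF$ and $\bF^\top$, where $\bF=\bI+(\sgn(b-a))_{a,b=1}^q$. Use \eqref{sign} with $q$ in place of $K$. By the symmetry $\theta\mapsto2\pi-\theta$, we may replace $\sin(j\theta_l)$ there by $-\mathrm{i}e^{\mathrm{i}j\theta_l}$. Hence $\bF$ has the orthogonal eigenvectors $(e^{-\mathrm{i}a\theta_l})_{a=1}^q$, with eigenvalues $1-\mathrm{i}\cot(\theta_l/2)$. Its singular values, which are the $q$ positive eigenvalues of $\bC$, thus add up to at least $q\Gamma_q$. The largest is at most $q$, because the entries of $\bF$ are $\pm1$.

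Let $\bQ$ be the orthogonal projector onto the span of the $q-1$ leading eigenvectors of the compression of $\bC$ to $\mathbf{1}^\perp$. By Cauchy interlacing, $\mathrm{tr}(\bQ\bC)\ge q(\Gamma_q-1)$. For $\bN=\bI+(\kappa-1)\bQ$ we obtain
\[
\sum_{k=1}^K|\bar E_k-\bar E_{k-1}|\ge(\kappa-1)q(\Gamma_q-1),\qquad \bar E_0+\bar E_K=q .
\]
For $K=2q+1$, append a coordinate with $\xi_K=0$, replace $\bN$ by $\diag(\bN,1)$, and let $c_K\to0$ in \eqref{limit}. The last assertion of the theorem follows from \eqref{gamma}. \qed
\end{proof}

In particular, for every fixed $\kappa>1$ the relative total variation has no bound independent of the number of steps, in contrast with Theorem \ref{thm:char}.

\subsection{Smoothing priors}
The condition number of a smoothing prior is usually huge. It plays no role, however, when the prior and the forward map damp the same components. The proof below is a finite-dimensional version of Peetre's argument on interpolation functions \cite{Peetre}.

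\begin{corollary}\label{cor:ordered}
Let $\bN_0$ and $\bH_0$ have a common orthonormal eigenbasis, with respective eigenvalues $\eta_1\ge\dots\ge\eta_n>0$ and $h_1\ge\dots\ge h_n>0$ in that basis. Suppose that, for some $c\ge1$,
\[
\bN_0^{-1}\preceq\bN^{-1}\preceq c\bN_0^{-1},\qquad \bH_0\preceq\bA^\top\bM^{-1}\bA\preceq c\bH_0 .
\]
Then \eqref{peak} and \eqref{var} hold with $\kappa=4c$.
\end{corollary}
\begin{proof}
Put $\psi(t)=\min_i(\eta_i+t/h_i)$. Then $\eta_j\le\psi(\eta_jh_j)\le2\eta_j$. The upper bound comes from $i=j$. The lower bound holds because $\eta_i\ge\eta_j$ for $i\le j$, and $h_j/h_i\ge1$ for $i\ge j$. Since $\psi$ is positive, increasing, concave and piecewise linear on $[0,\infty)$, it has the form $a_0+a_1t+\sum_lc_l\min\{t,s_l\}$ with positive coefficients and breakpoints. The function
\[
w(t)=a_0+a_1t+\sum_lc_l\frac{ts_l}{t+s_l}
\]
is admissible and satisfies $\psi/2\le w\le\psi$. Expanding in the basis $\bz_i$ shows that
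\[
\|\bx\|_w^2=a_0\|\bx\|_{\bN^{-1}}^2+a_1\|\bA\bx\|_{\bM^{-1}}^2+\sum_lc_l\min_{\by}\bigl(\|\bA\by\|_{\bM^{-1}}^2+s_l\|\bx-\by\|_{\bN^{-1}}^2\bigr).
\]
The right side is monotone and homogeneous of degree one in the pair $(\bA^\top\bM^{-1}\bA,\bN^{-1})$. For the pair $(\bH_0,\bN_0^{-1})$ it is a quadratic form with eigenvalues $w(\eta_jh_j)/\eta_j\in[1/2,2]$. Hence $\frac12\|\bx\|_2^2\le\|\bx\|_w^2\le2c\|\bx\|_2^2$, and \eqref{kappa} holds for $w/(2c)$ with $\kappa=4c$. \qed
\end{proof}

\section{Error curves under the Picard condition and the Gaussian prior}\label{sec5}
From now on $\beps\sim\mathcal{N}(\mathbf{0},\bM)$ and $\mathcal{E}_k=\Ex\|\bx_k-\xt\|_2^2$. We consider the two models for the true solution that appear in \cite{Li}.
\begin{enumerate}
\item[(P)] The vector $\xt$ is fixed and obeys the discrete Picard model with a given $\beta>0$, that is, $|\langle\xt,\bz_i\rangle_{\bN^{-1}}|=\gamma_i^\beta$ for $i\le r$.
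\item[(G)] The vector $\xt\sim\mathcal{N}(\mathbf{0},\bN)$ is independent of $\beps$, so that $\mathcal{E}_k$ is the Bayes risk.
\end{enumerate}

\begin{remark}\label{rem:tgsvd}
In both models, truncated GSVD is semi-convergent in the mean when $\bN=\bI$. Including the $i$-th component changes its mean squared error by $\gamma_i^{-2}-\gamma_i^{2\beta}$, where $\beta=0$ in model (G), and this changes sign at most once as $\gamma_i$ decreases. In model (G) the same holds for every $\bN$, the change being $\|\bz_i\|_2^2(\gamma_i^{-2}-1)$. The effects below are therefore due to the Krylov iteration.
\end{remark}

\subsection{Prescribing falls and rises}
\begin{theorem}\label{thm:signs}
Let $s_1,\dots,s_K\in\{-1,1\}$ with $s_1=-1$. In model {\rm(P)} with any $\beta>0$, and also in model {\rm(G)}, there is a diagonal $\bA$ with distinct positive entries such that, for $\bM=\bN=\bI$,
\[
\sgn(\mathcal{E}_k-\mathcal{E}_{k-1})=s_k,\qquad 1\le k\le K .
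\]
\end{theorem}
\begin{proof}
Set $\beta=0$ in model (G), and let $g(t)=1/(1+t^{1+\beta})$. For given nodes and masses define
\[
F(R)=\sum_i\frac{\omega_i}{t_i}\bigl(R(t_i)-g(t_i)\bigr)^2 .
\]
We first realize the signs by the sequence $F(R_k)$. After appending one sign $+1$ if necessary, the pattern consists of $L$ runs of falls, each followed by a run of rises.

\emph{Step 1: a run of $L$ steps, each of which overshoots.} Take $t_i=\delta^{i-L}\ge1$ and $\omega_i=\varepsilon^i$ for $1\le i\le L$, where $\delta\le1/2$. With $P_k$ from \eqref{orth}, consider the convex quadratic $\varphi_k(\theta)=F(R_{k-1}-\theta P_k)$. Put $c_i=\omega_iP_k(t_i)/\omega_k$. For $\theta\in\{0,1\}$,
\begin{equation}\label{deriv}
\frac{t_k}{2\omega_k}\varphi_k'(\theta)=\sum_{i=1}^Lc_i\frac{t_k}{t_i}\bigl(g(t_i)-R_{k-1+\theta}(t_i)\bigr).
\end{equation}
Let $\varepsilon\to0$ with $\delta$ fixed. Lemma \ref{lem:heine} gives $R_j\to\Pi_j$ for all $j$. Hence $c_i\to0$ for $i>k$, and $c_k\to\Pi_{k-1}(t_k)=1+O(\delta)$. For $i<k$, the polynomial $P_k$ is orthogonal to $q_i(t)=t\prod_{j<k,\,j\ne i}(1-t/t_j)$, so
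\[
c_i\to-\Pi_{k-1}(t_k)\,q_i(t_k)/q_i(t_i)=O(\delta).
\]
Here we used $|q_i(t_k)|\le t_k$ and $|q_i(t_i)|\ge2^{-L}t_i$; the constants depend only on $L$. Since $g(t_i)\le g(t_k)\le1/2$ for $i<k$, the limit of \eqref{deriv} is $g(t_k)(1+O(\delta))$ at $\theta=1$, and it is at most $-1/2+O(\delta)$ at $\theta=0$. Choose first $\delta$ and then $\varepsilon$ small. Every $\varphi_k$ then has its unique minimum in $(0,1)$.

Mark this minimizer, and further points of $(0,1)$ on either side of it, so that $\varphi_k$ falls and rises along the resulting partition of $[0,1]$ as often as the $k$-th pair of runs requires.

\emph{Step 2: turning the marked points into iterates.} A distant node of small mass acts as a penalty on the leading coefficient, and such a penalty interpolates between consecutive residual polynomials; compare \cite[Remark 4.2]{HR}. Consider any run $R_0,\dots,R_d$, and fix $1\le k\le d$ and $\theta\in(0,1)$. Add a node $\tau$ with mass $c\tau^{-2k}$, where $c>0$ solves $Z_k/(Z_k+cZ_{k-1})=\theta$. Split the sum in Lemma \ref{lem:heine} according to whether the subset contains the new node. As $\tau\to\infty$, the new residual polynomials satisfy, coefficientwise,
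\[
\widetilde R_j=\frac{Z_jR_j+c\tau^{2(j-k)}Z_{j-1}R_{j-1}}{Z_j+c\tau^{2(j-k)}Z_{j-1}}+o(1),\qquad 1\le j\le d+1,
\]
where the terms with $Z_{d+1}$ are omitted. The new run therefore converges to
\[
R_0,\ \dots,\ R_{k-1},\ R_{k-1}-\theta P_k,\ R_k,\ \dots,\ R_d .
\]
By the minimizing property, $c\tau^{-2k}\widetilde R_j(\tau)^2$ is at most the total mass. Thus the new node contributes only $O(1/\tau)$ to $F$, uniformly over all convex combinations of the $\widetilde R_j$.

We have inserted one vertex into the polygonal path of residual polynomials, and changed the values of $F$ along the whole path by an arbitrarily small amount. Repeating this for each marked point gives distinct nodes $t_i$ and positive masses $\omega_i$, at least $K$ in number, with $\sgn(F(R_k)-F(R_{k-1}))=s_k$ for $k\le K$.

\emph{Step 3: white noise.} Let $\bA=\diag(\sqrt{t_i}\,\bI_{m_i})$ with $m_i=\lceil\nu\omega_ig(t_i)\rceil$. Denote by $\bx^{(i)}$ and $\beps^{(i)}$ the blocks of $\xt$ and $\beps$. In both models, as $\nu\to\infty$,
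\[
\frac{\|\bx^{(i)}\|_2^2}{m_i}\to t_i^\beta,\qquad\frac{\|\beps^{(i)}\|_2^2}{m_i}\to1,\qquad\frac{(\bx^{(i)})^\top\beps^{(i)}}{m_i}\to0\qquad\text{in }L^1 .
\]
So the merged random masses, divided by $\nu$, tend to $\omega_i$. By \eqref{filter} and \eqref{bounded},
\begin{align*}
\frac{\mathcal{E}_k}{\nu}&\longrightarrow\sum_i\omega_ig(t_i)\Bigl[t_i^\beta R_k(t_i)^2+\frac{(1-R_k(t_i))^2}{t_i}\Bigr]\\
&=F(R_k)+\sum_i\frac{\omega_i}{t_i}g(t_i)\bigl(1-g(t_i)\bigr).
\end{align*}
The last sum does not depend on $k$, so the signs are as required for large $\nu$. Fix such a $\nu$. For $k\le K$ we have $Z_k>0$ almost surely. By Lemma \ref{lem:heine} and dominated convergence, $\mathcal{E}_k$ is continuous in the diagonal entries $\gamma_i$ of $\bA$, where in model (P) the entries of $\xt$ are kept equal to $\pm\gamma_i^\beta$. A small perturbation makes the $\gamma_i$ distinct and preserves the signs. \qed
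\end{proof}

\subsection{Prescribing the Bayes risk}
In model (G) let $\mathcal{E}_*=\Ex\|\xm-\xt\|_2^2$. Since $\xm$ is the posterior mean,
\begin{equation}\label{pyth}
\mathcal{E}_k=\mathcal{E}_*+\Ex\|\bx_k-\xm\|_2^2 .
\end{equation}
The resulting inequality is the only general restriction on the risks.

\begin{theorem}\label{thm:any}
Let $K\ge2$, and let $E_*,E_0,\dots,E_K$ be real numbers. In model {\rm(G)}, there is a problem for which the iteration almost surely terminates at step $K$, with $\mathcal{E}_*=E_*$ and $\mathcal{E}_k=E_k$ for $0\le k\le K$, if and only if
\[
0<E_*<\min_{0\le k\le K}E_k .
\]
One may take $\bM=\bI$, and $\bA$ and $\bN$ diagonal.
\end{theorem}
\begin{proof}
\emph{Necessity.} The posterior covariance is positive definite, so $\mathcal{E}_*>0$. The optimality conditions give
\[
\langle\bA\bx_k,\bb-\bA\bx_k\rangle_{\bM^{-1}}=0,\qquad\langle\bA\xm,\bb-\bA\xm\rangle_{\bM^{-1}}=\|\xm\|_{\bN^{-1}}^2 .
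\]
The last quantity is almost surely positive, because $d\ge1$. Thus $\bx_k\ne\xm$, and \eqref{pyth} gives $\mathcal{E}_k>\mathcal{E}_*$.

\emph{Sufficiency.} We make the iteration remove large nodes in increasing order. The error at each of them then peaks just before its removal, and $\bN$ sets the height of the peak.

Put $D_k=E_k-E_*>0$. Fix a compact interval $\Theta\subset(0,\infty)$ containing $(D_{K-1}/D_{K-2})^{1/2}$ in its interior. For large integers $\Lambda$ and $\nu$, and for $\theta\in\Theta$, define
\begin{align*}
t_i&=\Lambda^i, & h_i&=\Pi_{i-1}(t_i)^2, & m_i&=\nu^{K-i}\qquad(1\le i<K),\\
t_K&=\theta/\Lambda, & h_K&=1/t_K, & m_K&=\nu\Lambda\,t_{K-1}(1+t_{K-1})h_{K-1}.
\end{align*}
The $m_i$ are positive integers that do not depend on $\theta$. For positive $c_0,\dots,c_K$, to be chosen, let $\bM=\bI$ and
\begin{align*}
\bN&=\diag\Bigl(c_0,\frac{c_1}{m_1h_1}\bI_{m_1},\dots,\frac{c_K}{m_Kh_K}\bI_{m_K}\Bigr),\\
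\bA&=\diag\bigl(0,\sqrt{t_1}\,\bI_{m_1},\dots,\sqrt{t_K}\,\bI_{m_K}\bigr)\bN^{-1/2}.
\end{align*}
The merged masses are $\omega_i=(1+t_i)m_i\zeta_i$ with independent $\zeta_i\sim\chi^2_{m_i}/m_i$. Hence $d=K$ almost surely. The posterior covariance, together with \eqref{filter} and \eqref{pyth}, gives
\begin{equation}\label{risks}
\mathcal{E}_*=c_0+\sum_{i=1}^K\frac{c_i}{h_i(1+t_i)},\qquad\mathcal{E}_k-\mathcal{E}_*=\sum_{i=1}^K\rho_{ki}c_i,
\end{equation}
where
\[
\rho_{ki}=\frac{1+t_i}{h_it_i}\,\Ex\Bigl[\zeta_i\Bigl(R_k(t_i)-\frac1{1+t_i}\Bigr)^2\Bigr].
\]
The $\rho_{ki}$ are independent of the $c_j$ and continuous in $\theta$.

First let $\nu\to\infty$. Then $\zeta_i\to1$ in $L^1$. In Lemma \ref{lem:heine}, the subset $\{1,\dots,k\}$ dominates when $k\le K-2$, so $R_k\to\Pi_k$ in probability. Also $R_K=\Pi_K$. For $k=K-1$, the subsets $\{1,\dots,K-2,K\}$ and $\{1,\dots,K-1\}$ dominate, and the ratio of their weights tends to
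\[
q=\frac{m_K(1+t_K)t_K^2\,\Pi_{K-2}(t_K)^2}{m_{K-1}(1+t_{K-1})t_{K-1}^2h_{K-1}}=\frac{\theta t_K}{t_{K-1}}(1+t_K)\Pi_{K-2}(t_K)^2 .
\]
Hence
\[
R_{K-1}(t)\to\Pi_{K-2}(t)\,\frac{(1-t/t_{K-1})+q(1-t/t_K)}{1+q}.
\]
Denote the limits by $\bar R_k$. The convergence is uniform in $\theta\in\Theta$. By \eqref{bounded}, the limit of $\rho_{ki}$ is obtained by replacing $\zeta_i$ by $1$ and $R_k$ by $\bar R_k$.

Now let $\Lambda\to\infty$. The following statements hold uniformly on $\Theta$.
\begin{itemize}
\item[$\bullet$] For $i<K$ we have $h_i\ge1$ and $t_i\to\infty$. The ratio $\bar R_k(t_i)^2/h_i$ is at most $(\Lambda-1)^{-2}$ for $k<i-1$, and it equals $1$ for $k=i-1$. It vanishes for $k\ge i$, except when $k=i=K-1$.
\item[$\bullet$] For $k=i=K-1$, this ratio is $q^2(1-t_{K-1}/t_K)^2/(1+q)^2$, which tends to $\theta^2$.
\item[$\bullet$] For $i=K$ we have $h_Kt_K=1$ and $t_K\to0$. Moreover $\bar R_k(t_K)\to1$ for $k<K$, and $\bar R_K(t_K)=0$.
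\end{itemize}
In this iterated limit, the second formula in \eqref{risks} therefore becomes
\[
(\mathcal{E}_k-\mathcal{E}_*)_{k=0}^K=(c_1,\ \dots,\ c_{K-1},\ \theta^2c_{K-1},\ c_K).
\]
Choose $\Lambda$ and then $\nu$ large. The matrix $(\rho_{ki})_{k\ne K-1}$ is then uniformly close to the identity. So the equations $\sum_i\rho_{ki}c_i=D_k$ for $k\ne K-1$ have a positive solution that is continuous in $\theta$ and uniformly close to $(D_0,\dots,D_{K-2},D_K)$. For this solution, $\mathcal{E}_{K-1}-\mathcal{E}_*$ is continuous in $\theta$ and uniformly close to $\theta^2D_{K-2}$. By the intermediate value theorem it equals $D_{K-1}$ for some $\theta\in\Theta$.

Finally, $h_i(1+t_i)\to\infty$ for every $i$, so the first sum in \eqref{risks} is less than $E_*$ for large $\Lambda$. We can thus choose $c_0>0$ with $\mathcal{E}_*=E_*$. \qed
\end{proof}

For instance, $\mathcal{E}_k$ can alternate between $1$ and $10^6$ from $k=0$ until termination, while $\mathcal{E}_*=10^{-6}$. Although the prior and the noise model are exactly right, no fixed number of steps then gives a smaller risk than the zero vector, and the Tikhonov solution is nearly exact.

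\section{Conclusion}\label{sec6}
We have determined the positive error curves that SPR can produce in the $\bN^{-1}$-norm, both for fixed noise and in the mean. One inequality for the total variation describes them. In the 2-norm, semi-convergence holds up to the sharp factor $\kappa+1$, where $\kappa$ is at most the condition number of the prior covariance and is bounded by a constant for similarly ordered commuting operators. Without such a restriction, the Bayes risk curve is arbitrary for runs of two or more steps.

Our examples use widely separated generalized singular values, and the statistical ones use large clusters of them. They do not describe typical test problems. It remains open whether the mean squared error has a single local minimum for the regularly decaying spectra $\gamma_i=\gamma_0e^{-\alpha i}$ and $\gamma_i=\gamma_1i^{-\alpha}$ considered in \cite{Li}. By Theorem \ref{thm:signs}, a proof would have to use this decay, and not only the Picard condition or the prior.

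\end{document}
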